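\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Example}{Example}[section]

\title{A short proof of a lower bound for the Graver complexity
of a complete bipartite graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove by one telescoping sum that the incidence matrix of $K_{t,r}$,
$t,r\ge 3$, has Graver complexity at least
$2(t-1)^{r-2}+\sum_{k=1}^{r-2}(t-1)^k$.
This implies the lower bound of \citet{kudo12} in its whole range
$4\le t\le r$.
\end{abstract}

\section{Introduction and the main result}

Let $g(A_{t,r})$ be the Graver complexity of the incidence matrix
$A_{t,r}$ of the complete bipartite graph $K_{t,r}$. This number governs
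the Graver bases of $t\times r\times h$ transportation programs and
contingency tables as $h$ grows (\cite{loera08}, \cite{santos03}).
The first exponential lower bound,
$g(A_{3,r})\ge 17\cdot 2^{r-3}-7$ for $r\ge4$, is due to
\citet{berstein09}. \citet{kudo12} obtained a bound of order $(t-1)^r$
for each fixed $t\ge4$. They start from a particular relation among seven
circuits of $A_{3,4}$, enlarge it by two different recursions, and check
that each recursion preserves primitivity. \citet{finhold13} extended the
recursion on $r$ to general Lawrence liftings and improved the bound for
$t=3$. Their general estimate \cite[Corollary 2]{finhold13} gives
$g(A_{t,r})\ge((t-1)^{r-t+2}-1)/(t-2)$ for $3\le t\le r$, which has the
same order in $r$ as the bound of \cite{kudo12} but a smaller constant.

We keep from these papers the idea of using relations among circuits, and
from \cite{kudo12} the idea of gaining a factor $t-1$ with each column.
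The simplification comes from a different choice of circuits. Ours have
length at most eight and are given by one formula for all $t$ and $r$.
Neither an initial relation nor a double induction is needed, and
primitivity is replaced by the observation that each circuit in a list
contains a new edge. The terms used below are defined in
Section~\ref{sec:preliminaries}.

\begin{Theorem}\label{thm:main}
For all $t,r\ge3$,
\begin{equation}\label{eq:main}
 g(A_{t,r})\ge 2(t-1)^{r-2}+\sum_{k=1}^{r-2}(t-1)^k .
\end{equation}
\end{Theorem}

The main theorem of Kudo and Takemura follows by comparing the two bounds.

\begin{Corollary}[{\cite[Theorem 1.1]{kudo12}}]\label{cor:kt}
For $4\le t\le r$,
\begin{equation}\label{eq:kt}
 g(A_{t,r})\ge (t-1)^{r-t}\left(b_t+\frac1{t-2}\right)-\frac1{t-2},
\end{equation}
where
\[
 b_t=(t-2)!\left(15+\sum_{i=1}^{t-4}\frac{i+4}{(i+2)!}\right).
\]
\end{Corollary}

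Both statements are proved in Section~\ref{sec:proof}, using only the
material of Section~\ref{sec:preliminaries}.
Section~\ref{sec:discussion} contains an example and comments on sharpness.

\section{Preliminaries}\label{sec:preliminaries}

Our terminology is that of \cite{berstein09} and \cite{kudo12}.
For integer vectors $x,y$, write $x\sqsubseteq y$ if $x_iy_i\ge0$ and
$|x_i|\le|y_i|$ for every $i$. The {\it Graver basis} ${\mathcal G}(A)$
of an integer matrix $A$ consists of the $\sqsubseteq$-minimal nonzero
vectors in its integer kernel $\ker_{\mathbb Z}(A)$.
The {\it $h$-th Lawrence lifting} $A^{(h)}$ is the coefficient matrix of
the system
\[
 Aw^1=\dots=Aw^h=0,\qquad w^1+\dots+w^h=0
\]
in the unknown $w=(w^1,\dots,w^h)$. The {\it type} of $w$ counts its
nonzero blocks $w^i$. The {\it Graver complexity} $g(A)$ is the supremum
of the types of the elements of ${\mathcal G}(A^{(h)})$ over all $h\ge1$.

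The next statement is an easy special case of the description of $g(A)$
by \citet{santos03}; compare \cite[Proposition 2.3]{berstein09}.
We prove it from the definition.

\begin{Prop}\label{prop:relation}
Let $x^1,\dots,x^k\in{\mathcal G}(A)$ be linearly independent, and
suppose that $z=\sum_i c_ix^i$ belongs to ${\mathcal G}(A)$, where the
$c_i$ are integers. Then $g(A)\ge 1+\sum_i|c_i|$.
\end{Prop}

\begin{proof}
Since ${\mathcal G}(A)=-{\mathcal G}(A)$, we may assume $c_i\ge0$.
Put $h=1+\sum_ic_i$, and let $w\in\ker_{\mathbb Z}(A^{(h)})$ consist of
the block $-z$ followed by $c_i$ copies of each $x^i$.
Suppose that $w'\in\ker_{\mathbb Z}(A^{(h)})$ and $w'\sqsubseteq w$.
The blocks of $w$ lie in ${\mathcal G}(A)$, so each block of $w'$ is zero
or equals the corresponding block of $w$. Hence one of $w'$ and $w-w'$
has first block zero. Its other blocks belong to $\{0,x^1,\dots,x^k\}$
and sum to zero, so they all vanish by independence. Thus $w'=0$ or
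$w'=w$, and $w$ is an element of ${\mathcal G}(A^{(h)})$ of type $h$.
\end{proof}

Denote the vertices on the two sides of $K_{t,r}$ by $v_1,\dots,v_t$ and
$u_1,\dots,u_r$, and the unit vectors of ${\mathbb Z}^t$ and
${\mathbb Z}^r$ by $e_1,\dots,e_t$ and $f_1,\dots,f_r$.
We identify $\ker_{\mathbb Z}(A_{t,r})$ with the $t\times r$ integer
matrices whose rows and columns sum to zero. For a closed walk in
$K_{t,r}$ we write
\begin{equation}\label{eq:walk}
 (v_{i_1},u_{j_1},\dots,v_{i_l},u_{j_l})
 :=\sum_{k=1}^l(e_{i_k}-e_{i_{k+1}})f_{j_k}^\top,
 \qquad i_{l+1}=i_1 .
\end{equation}
If $l\ge2$ and the $2l$ vertices are distinct, this matrix is a
{\it circuit}: it takes the values $1$ and $-1$ alternately along a cycle.
Any element of the kernel supported on that cycle has opposite values on
consecutive edges, so it is an integer multiple of the circuit.
Therefore every circuit lies in ${\mathcal G}(A_{t,r})$.

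\section{Proof of the main theorem}\label{sec:proof}

Fix $t,r\ge3$ and put $n=t-1$. Define
\begin{align*}
 y^i&=(e_1-e_i)(f_2-f_1)^\top, && 1\le i\le t,\\
 z^j&=(e_1-e_t)(f_j-f_1)^\top, && 2\le j\le r,\\
 x^{i,j}&=(e_i-e_{i+1})(f_j-f_1)^\top-z^{j-1}+y^i,
   && 1\le i\le n,\ \ 3\le j\le r.
\end{align*}
Note that $y^1=0$ and $y^t=z^2$, and that $y^2,\dots,y^t$ and all the
$z^j$ are circuits of length four.

\begin{Lemma}\label{lem:basis}
The matrices $y^2,\dots,y^t$ and $x^{i,j}$ $(1\le i\le n,\ 3\le j\le r)$
are linearly independent circuits of $A_{t,r}$.
\end{Lemma}

\begin{proof}
Expanding the definition gives
\begin{align*}
 x^{i,j}&=(e_1-e_i)f_2^\top+(e_i-e_{i+1})f_j^\top
   +(e_{i+1}-e_t)f_1^\top+(e_t-e_1)f_{j-1}^\top\\
 &=(v_1,u_2,v_i,u_j,v_{i+1},u_1,v_t,u_{j-1}).
\end{align*}
A vertex is repeated only when $i=1$, $j=3$ or $i=n$.
If $i=1$ or $j=3$, delete the initial pair $v_1,u_2$.
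If $i=n$, delete the pair $v_{i+1},u_1$.
By \eqref{eq:walk} these deletions do not change the matrix, and they
leave at least four vertices, all distinct. Hence $x^{i,j}$ is a circuit.

List the circuits in the order
\[
 y^2,\dots,y^t,\quad x^{1,3},\dots,x^{n,3},\quad\dots,\quad
 x^{1,r},\dots,x^{n,r}.
\]
Each contains an edge that lies in none of its predecessors, namely
$(v_i,u_2)$ for $y^i$ and $(v_{i+1},u_j)$ for $x^{i,j}$.
They are therefore linearly independent.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $\sum_{i=1}^n(e_i-e_{i+1})=e_1-e_t$, summing the definition of
$x^{i,j}$ over $i$ yields
\begin{equation}\label{eq:step}
 z^j-nz^{j-1}=\sum_{i=1}^n x^{i,j}-\sum_{i=2}^n y^i .
\end{equation}
Multiply by $n^{r-j}$ and sum over $j=3,\dots,r$. The left side
telescopes to $z^r-n^{r-2}y^t$. With $S=1+n+\dots+n^{r-3}$ we obtain
\begin{equation}\label{eq:relation}
 z^r=n^{r-2}y^t+\sum_{j=3}^r n^{r-j}\sum_{i=1}^n x^{i,j}
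     -S\sum_{i=2}^n y^i .
\end{equation}
This expresses the circuit $z^r$ in terms of the independent circuits of
Lemma~\ref{lem:basis}. By Proposition~\ref{prop:relation},
\[
 g(A_{t,r})\ge 1+n^{r-2}+nS+(n-1)S=2n^{r-2}+nS,
\]
which is \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:kt}]
The right sides of \eqref{eq:main} and \eqref{eq:kt} are, respectively,
\[
 (3n+1)n^{r-3}+\sum_{k=1}^{r-4}n^k
 \qquad\text{and}\qquad
 b_tn^{r-t}+\sum_{k=0}^{r-t-1}n^k .
\]
As $t\ge4$, the sum over $k$ on the left is at least the one on the
right. So it suffices to show $b_t\le(3n+1)n^{t-3}$.
For $t=4$ both sides equal $30$. Let $t\ge5$. The terms $(i+4)/(i+2)!$
start at $5/6$, and each is less than half the preceding one, so their
sum is less than $2$. Using $(t-2)!\le2n^{t-4}$ and $n\ge4$, we get
\[
 b_t<17\,(t-2)!\le 34\,n^{t-4}<(3n+1)n^{t-3}. \qedhere
\]
\end{proof}

\section{Discussion}\label{sec:discussion}

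The bounds \eqref{eq:main} and \eqref{eq:kt} both equal $30$ at $t=r=4$.
At $t=r=5$ they are $212$ and $95$, and at $t=r=6$ they are $2030$ and
$386$. For all $4\le t\le r$ the first exceeds $3(t-1)^{r-2}$, while the
second is less than $18\,(t-2)!\,(t-1)^{r-t}$. Their ratio is thus larger
than $(t-1)^{t-2}/(6\,(t-2)!)$, which grows exponentially in $t$.

Two features of the proof have counterparts elsewhere. A cycle basis in
which each cycle contains a new edge, as in Lemma~\ref{lem:basis}, is
called weakly fundamental (see \citet{rizzi09}). Chains of equations with
a constant multiplier, as in \eqref{eq:step}, are a standard source of
large Graver basis elements (see, for instance,
\cite[Lemma 3]{hunkenschroeder24}).

We chose the circuits to keep the proof short, and other choices can give
larger bounds.

\begin{Example}\label{ex:44}
For $t=r=4$, Table~\ref{tab:44} lists the terms of \eqref{eq:relation}.
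They add up to $z^4=(v_1,u_4,v_4,u_1)$ and give $g(A_{4,4})\ge30$.
Now replace $y^3$ by the circuit $y^3-y^2=(v_2,u_2,v_3,u_1)$.
Independence is preserved, and $-4y^2-4y^3=-8y^2-4(y^3-y^2)$.
Proposition~\ref{prop:relation} then gives $g(A_{4,4})\ge34$.
\end{Example}

\begin{table}[htbp]
\caption{The relation \eqref{eq:relation} for $A_{4,4}$}
\label{tab:44}
\begin{center}
\begin{tabular}{r@{${}={}$}l|r}
\multicolumn{2}{c|}{circuit} & coefficient\\\hline
$y^2$ & $(v_1,u_2,v_2,u_1)$ & $-4$\\
$y^3$ & $(v_1,u_2,v_3,u_1)$ & $-4$\\
$y^4$ & $(v_1,u_2,v_4,u_1)$ & $9$\\\hline
$x^{1,3}$ & $(v_1,u_3,v_2,u_1,v_4,u_2)$ & $3$\\
$x^{2,3}$ & $(v_2,u_3,v_3,u_1,v_4,u_2)$ & $3$\\
$x^{3,3}$ & $(v_3,u_3,v_4,u_2)$ & $3$\\\hline
$x^{1,4}$ & $(v_1,u_4,v_2,u_1,v_4,u_3)$ & $1$\\
$x^{2,4}$ & $(v_1,u_2,v_2,u_4,v_3,u_1,v_4,u_3)$ & $1$\\
$x^{3,4}$ & $(v_1,u_2,v_3,u_4,v_4,u_3)$ & $1$\\\hline
\end{tabular}
\end{center}
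\end{table}

A separate construction in \cite[Example 4.1]{kudo12} gives the better
value $g(A_{4,4})\ge68$. For $t=3$, our bound is $2^r-2$, and the bounds
of \cite{berstein09} and \cite{finhold13} for $r\ge4$ are larger.
It would be interesting to find an equally simple family of circuits for
which the gain per column is larger than $t-1$.

\end{document}
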